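# Even and Odd Orders of Multiplicative Noise: When Does the $(\mu/\mu_w,\lambda)$-ES Keep a Convergence Window?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative noise in evolution strategies (ES) is modeled either by a log-normal factor or by its first-order Taylor approximation. We ask whether the approximations of higher order interpolate between these two models, and find that they do not. Consider the scale-invariant $(\mu/\mu_w,\lambda)$-ES with the usual weights on the sphere. For every even order, some step-size yields linear convergence, whatever the dimension and the noise strength. For odd orders and for the log-normal model, every step-size yields divergence once these two parameters are large. Both facts follow from an estimate of the convergence rate that is uniform over all noise distributions. It gives a necessary and sufficient condition for a positive noise to permit convergence in every dimension, and the exact exponential decay of the best rate for even orders. For the $(1,\lambda)$-ES at a fixed noise level in high dimension $d$, about $\sqrt d$ offspring restore a rate of order $1/d$ for even orders. The log-normal model needs $\exp(\Theta(d^2))$ offspring to converge at all, and for odd orders no population is large enough.

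**Keywords:** Evolution Strategy · Multiplicative Noise · Linear Convergence · Higher-Order Noise Models.

## 1 Introduction

When the error of an evaluation is proportional to the value being measured, an optimizer faces the same difficulty at every distance from the optimum. Linear convergence then remains possible, but depends on the distribution of the error. The standard test case is the noisy sphere $\|x\|^2\eta$ on $\mathbb R^d$, where $\eta$ is drawn afresh at each evaluation.

Jungeilges, Chotard and Auger [8] compare the log-normal model $\eta=\exp(\varepsilon\xi)$ with the first-order model $\eta=1+\varepsilon\xi$. Here $\xi$ is standard normal and $\varepsilon=\sigma_\varepsilon/d$. We call $\sigma_\varepsilon$ the noise strength and $\varepsilon$ the noise level. They show that the two models rank differently under strong noise, yet have the same convergence rate as $d\to\infty$ with $\sigma_\varepsilon$ fixed. They leave open whether the *convergence window*, the set of step-sizes giving linear convergence, is nonempty at every finite noise strength.

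A footnote of [8] mentions the models of order $n$,
$$\eta=T_n(\varepsilon\xi),\qquad T_n(x)=\sum_{k=0}^n\frac{x^k}{k!},\qquad T_\infty=\exp, \tag{1}$$
and observes that the influence of the noiseless values at infinite noise strength fades as $n$ grows. One may therefore expect the behavior of the ES to move gradually from the first-order to the log-normal case. This paper shows that it alternates with the parity of $n$ instead:

| | $n$ even | $n$ odd | log-normal |
|---|---|---|---|
| fixed population, $w_1>w_2$ | window for all $d$ and $\sigma_\varepsilon$ | no window once $d,\sigma_\varepsilon$ are large | no window once $d,\sigma_\varepsilon$ are large |
| $(1,\lambda)$-ES, fixed $\varepsilon$, large $d$ | rate of order $1/d$ with $\lambda\asymp\sqrt d$ | no window for any $\lambda$ | first window at $\ln\lambda\sim\varepsilon^2d^2/32$ |

The closest earlier work is that of Arnold and Beyer, who derived progress laws in the limit of large dimension for Gaussian noise [1] and for more general noise [2]. The law of [1], which is also the limit found in [8], predicts that the window closes at a finite noise strength. We show that all the models (1) obey this same limit law, although for even $n$ the window never closes. For the $(1+1)$-ES, Jebalia, Auger and Hansen [7] proved that the possibility of negative evaluations separates convergence from divergence. That distinction does not explain our results, since the log-normal model is positive too. Cauwet [3] obtains linear convergence with a fixed number of resamplings when the noise vanishes faster than multiplicatively.

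The quantity that governs our problem is a weighted integral of the squared noise density. Such integrals are classical in statistics, where they measure the efficiency of rank tests [4, 5]. To our knowledge, their role in deciding the convergence of an ES in finite dimension is new.

Section 2 defines the algorithm. Section 3 estimates its convergence rate for arbitrary noise and characterizes the existence of a window. Section 4 applies this to the models (1), and Section 5 lets the population grow.

## 2 The $(\mu/\mu_w,\lambda)$-Evolution Strategy on the Sphere with Arbitrary Multiplicative Noise

Let $\eta$ be any real random variable with $\mathbb P(\eta=0)=0$. Fix $1\le\mu<\lambda$ and weights
$$w_1\ge\dots\ge w_\mu>0=w_{\mu+1}=\dots=w_\lambda,\qquad \sum_iw_i=1 .$$
The usual logarithmic weights satisfy $w_1>w_2$, as does the $(1,\lambda)$-ES.

At iteration $t$, the ES draws independent vectors $U^1,\dots,U^\lambda\sim\mathcal N(0,I_d)$ and independent copies $\eta^1,\dots,\eta^\lambda$ of $\eta$. Let $s$ be the permutation that sorts the values $\|X_t+\sigma_tU^j\|^2\eta^j$ increasingly. The new mean is $X_t+\sigma_tS_s$, where we write
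$$S_\pi=\sum_iw_iU^{\pi(i)}$$
for any permutation $\pi$. We use the scale-invariant step-size $\sigma_t=\sigma\|X_t\|$. The increments of $\ln\|X_t\|$ are then i.i.d., and almost surely [6, 8]
$$\lim_{t\to\infty}\frac1t\ln\frac{\|X_t\|}{\|X_0\|}=G(\sigma):=\mathbb E\ln\|e_1+\sigma S_s\|,$$
where $s$ is computed at $X_t=e_1$. The window is $\{\sigma>0:G(\sigma)<0\}$. The best rate $\rho_d=\sup_{\sigma>0}(-G(\sigma))$ is positive exactly when the window is nonempty.

For small $\sigma$, the value $\|e_1+\sigma U\|^2$ is close to $e^{2\sigma U_1}$, which suggests a one-dimensional selection problem. Let $N,N^1,\dots,N^\lambda$ be independent standard normal variables, independent of the noise. For $\tau>0$, let $F_\tau$ and $p_\tau$ be the distribution function and the density of $\eta e^{\tau N}$. Define
$$K(u)=\lambda(\lambda-1)\sum_{i=1}^{\lambda-1}(w_i-w_{i+1})\binom{\lambda-2}{i-1}u^{i-1}(1-u)^{\lambda-1-i},$$
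$$J(\tau)=\int_{\mathbb R}K(F_\tau(y))\,y\,p_\tau(y)^2\,dy .$$
The polynomial $K$ is positive on $(0,1)$, and $K(0)=\lambda(\lambda-1)(w_1-w_2)$.

**Lemma 1.** *If $s'$ sorts the values $\eta^je^{\tau N^j}$, then $\mathbb E\sum_iw_iN^{s'(i)}=-\tau J(\tau)$. In particular, $|\tau J(\tau)|\le\lambda$.*

*Proof.* An offspring of value $y$ receives the expected weight $\omega(F_\tau(y))$, where
$$\omega(u)=\sum_iw_i\binom{\lambda-1}{i-1}u^{i-1}(1-u)^{\lambda-i}.$$
The expectation in the lemma is therefore $\lambda\,\mathbb E[N\,\omega(F_\tau(\eta e^{\tau N}))]$. Since $|y|p_\tau(y)\le1/\tau$, we may apply Gaussian integration by parts in $N$. The identity $\lambda\omega'=-K$ gives the result. □

## 3 Where All Models Agree: A Uniform Estimate of the Convergence Rate

A step changes the log-distance in two ways. Selection gains about $2\sigma^2J(2\sigma)$, by Lemma 1, and the random part of the step loses about $\sigma^2(d-2)\|w\|^2/2$. The next theorem makes this balance precise without any regularity assumption on the noise. Let
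$$Q(\sigma)=\sup_z\mathbb P(z\le\ln|\eta|\le z+\sigma)\le 1 .$$

**Theorem 1.** *There is a constant $C$, depending only on $\lambda$ and $w$, such that the following holds for every noise distribution.*

*(i) For all $d\ge1$ and $0<\sigma\le d^{-3/4}$,*
$$\left|\frac{G(\sigma)}{\sigma^2}-\frac{d-2}2\|w\|^2+2J(2\sigma)\right|\le C\left(\sqrt d\,Q(\sigma)+\sigma d+\sigma^2d^2\right)\le3C\sqrt d. \tag{2}$$

*(ii) For all $d\ge C$ and $\sigma\ge d^{-3/4}$, we have $G(\sigma)>0$.*

*Proof.* Constants depend only on $\lambda$ and $w$ and may change from line to line. Write $U^j=(N^j,V^j)\in\mathbb R\times\mathbb R^{d-1}$ and $Z_j=\ln|\eta^j|$, and put
$$B=1+\sum_j|N^j|+d^{-1/2}\sum_{j,k}\left|\langle V^j,V^k\rangle-(d-1)1_{j=k}\right|.$$
Each term of the last sum is the absolute value of a sum of $d-1$ centered i.i.d. variables with all moments. Hence every moment of $B$ is bounded uniformly in $d$. The vectors $U^j$ and $S_\pi$ have norm at most $2\sqrt dB$, and their first coordinates are at most $B$ in absolute value.

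The density of $1+tN$ on $[-\frac12,\frac12]$ is bounded uniformly in $t>0$. Since $\|e_1+\sigma S_\pi\|\ge|1+\sigma(S_\pi)_1|$, it follows that
$$\max_\pi\ \ln^-\|e_1+\sigma S_\pi\|\quad\text{has moments bounded uniformly in $d$ and $\sigma$.} \tag{3}$$

*Expansion.* Let $\sigma\le d^{-3/4}$ and $\mathcal E=\{\sigma\sqrt dB\le1/8\}$. As $\sigma\sqrt d\le\sigma^{1/3}$, Markov's inequality gives $\mathbb P(\mathcal E^c)=O(\sigma^k)$ for every fixed $k$. The variables $\ln\|e_1+\sigma S_\pi\|$, $\sigma(S_\pi)_1$ and $\sigma^2\|S_\pi\|^2$ are bounded in $L^2$. Their expectations on $\mathcal E^c$ are thus $O(\sigma^3)$, even for a random $\pi$, and fit in the error allowed by (2).

For $\|y\|\le1/4$, expanding $\frac12\ln(1+2y_1+\|y\|^2)$ gives
$$\ln\|e_1+y\|=y_1+q(y)+O\!\left(|y_1|\|y\|^2+\|y\|^4\right),\qquad q(y)=\tfrac12\|y\|^2-y_1^2. \tag{4}$$
Taking $y=\sigma S_s$, we obtain
$$G(\sigma)=\sigma\,\mathbb E(S_s)_1+\sigma^2\,\mathbb Eq(S_s)+O(\sigma^3d+\sigma^4d^2). \tag{5}$$
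Taking $y=\sigma U^j$ and using $\sigma d+\sigma^2d^2\le2\sqrt d$, we obtain on $\mathcal E$
$$\theta_j:=\ln\|e_1+\sigma U^j\|^2=2\sigma N^j+\sigma^2(d-1)+O(\sigma^2\sqrt d\,B^4). \tag{6}$$

*The quadratic term.* Let $s_0$ sort the $\eta^j$, with ties broken by index. It is independent of the $U^j$, so $\mathbb Eq(S_{s_0})=(d-2)\|w\|^2/2$. Moreover $|q(S_s)-q(S_{s_0})|\le2\sqrt dB^2$.

Offspring whose noises have opposite signs are never exchanged. On $\mathcal E\cap\{s\ne s_0\}$, some pair $j\neq k$ therefore satisfies
$$|Z_j-Z_k|\le|\theta_j-\theta_k|\le C\sigma B^4 .$$
An interval of length $t\sigma$ contains $Z_j$ with probability at most $(t+1)Q(\sigma)$. Given the mutations, the probability of such a pair is thus at most $CB^4Q(\sigma)$. Replacing $s$ by $s_0$ in the quadratic term of (5) costs $O(\sigma^2\sqrt d\,Q(\sigma)+\sigma^3)$.

*The linear term.* Let $s'$ be as in Lemma 1, with $\tau=2\sigma$. By (6), on $\mathcal E\cap\{s\ne s'\}$ some pair $j\ne k$ satisfies
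$$|Z_j-Z_k+2\sigma D|\le C\sigma^2\sqrt d\,B^4,\qquad D=N^j-N^k. \tag{7}$$
Fix the pair. Define $B'$ like $B$, with $|N^j+N^k|$ in place of $|N^j|+|N^k|$. Then $B\le B'+|D|$, and $B'$, $D$, $Z_j$, $Z_k$ are independent.

For an integer $l\ge0$, put $b=B'+l+1$. If $l\le|D|<l+1$, then $B\le b$, and (7) has two consequences. First, $|Z_j-Z_k|\le C\sigma b^4$. Second, $D$ lies in an interval of length $C\sigma\sqrt d\,b^4$ determined by $B',Z_j,Z_k$. Given $B'$, the probability that (7) holds with $l\le|D|<l+1$ is therefore at most
$$Cb^4Q(\sigma)\cdot\sigma\sqrt d\,b^4e^{-l^2/4}.$$
On this event $|(S_s)_1-(S_{s'})_1|\le2b$. We sum over $l$ and over the pairs, and take the expectation in $B'$. Replacing $s$ by $s'$ in the linear term of (5) thus also costs $O(\sigma^2\sqrt d\,Q(\sigma)+\sigma^3)$. Lemma 1 now yields (i).

*Large steps.* Let $\sigma\ge d^{-3/4}$. If $B\le d^{1/8}$ and $d$ is large, then
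$$\|e_1+\sigma S_s\|^2\ge1-2\sigma d^{1/8}+\sigma^2\left((d-1)\|w\|^2-d^{5/8}\right)\ge1+\tfrac12\|w\|^2d^{-1/2}.$$
This event contributes at least a positive multiple of $d^{-1/2}$ to $G(\sigma)$. Its complement has probability $O(d^{-2})$ and, by (3), contributes at least $-O(d^{-1})$. This proves (ii). □

The theorem reduces the best rate to a one-dimensional problem. Let
$$\Psi(x)=\sup_{\sigma>0}\ \sigma^2\left(2J(2\sigma)-\tfrac x2\|w\|^2\right).$$
By Lemma 1, only $\sigma\le2\lambda/(x\|w\|^2)$ matters in this supremum. Hence there is $C'=C'(\lambda,w)$ such that, for every noise and every $d\ge C'$,
$$\Psi(d+C'\sqrt d)\le\rho_d\le\Psi(d-C'\sqrt d),$$
provided $d-C'\sqrt d\ge d/2$.

Because the constants do not depend on the noise, the noise may depend on $d$. Take any model (1), with $\sigma_\varepsilon$ fixed and step-size $\sigma/d$. As $d\to\infty$, the permutation $s'$ converges almost surely to the one sorting $\sigma_\varepsilon\xi^j+2\sigma N^j$. Then (2), Lemma 1 and dominated convergence give
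$$\lim_{d\to\infty}d\,G\!\left(\frac\sigma d\right)=\frac{\sigma^2}2\|w\|^2+\frac{2\sigma^2}{\sqrt{4\sigma^2+\sigma_\varepsilon^2}}\sum_iw_i\,\mathbb E(N^{i:\lambda}), \tag{8}$$
where the $N^{i:\lambda}$ are normal order statistics. This extends [8, Theorem 1] to every order and removes its uniform integrability assumption.

### 3.1 Existence of a Window: a Square-Integrability Criterion

By (2), a window survives in high dimension only if $J$ takes large values. For a positive noise with distribution function $F$ and density $p$, define
$$J_0=\int_0^\infty K(F(y))\,y\,p(y)^2\,dy\in(0,\infty].$$
Set $J_0=\infty$ if the noise has no density.

**Theorem 2.** *There is a constant $C$, depending only on $\lambda$ and $w$, with the following properties.*

*(i) A positive noise admits a convergence window in every dimension if and only if $J_0=\infty$. In that case, $G(\sigma)/\sigma^2\to-\infty$ as $\sigma\to0$, for every $d$. Otherwise $G(\sigma)>0$ for all $\sigma>0$ as soon as $d\ge C(1+J_0)$.*

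*(ii) For a noise of arbitrary sign with density $p$, we have $G(\sigma)>0$ for all $\sigma>0$ as soon as $d\ge C\left(1+\int|y|p(y)^2dy\right)$.*

*Proof.* Let $\eta>0$. Denote by $H,h$ the distribution function and the density (if any) of $Z=\ln\eta$, and by $H_\tau,h_\tau$ those of $Z+\tau N$. Then
$$J(\tau)=\int K(H_\tau)h_\tau^2,\qquad J_0=\int K(H)h^2 .$$
By Theorem 1, it suffices for (i) to show that $J(\tau)\le\lambda^2J_0$, and that $J(\tau)\to\infty$ as $\tau\to0$ when $J_0=\infty$.

Suppose first that $J_0<\infty$. Lemma 1 and summation by parts give
$$\tau J(\tau)=\sum_{i<\lambda}(w_i-w_{i+1})\,\mathbb E\sum_{l\le i}\left(N^{s_0(l)}-N^{s'(l)}\right).$$
The inner sum is at most $Y=\sum_j|N^j|$. It vanishes unless the gap $\Delta_i$ between the $i$-th and $(i+1)$-th smallest of the $Z_j$ is at most $\tau Y$. The joint density of two consecutive order statistics gives
$$\mathbb P(\Delta_i\le t)=\lambda(\lambda-1)\binom{\lambda-2}{i-1}\iint_{x<y\le x+t}H(x)^{i-1}(1-H(y))^{\lambda-1-i}h(x)h(y)\,dx\,dy .$$
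Since $H$ is nondecreasing, the integrand is at most $g_i(x)g_i(y)$, where $g_i=\left(H^{i-1}(1-H)^{\lambda-1-i}\right)^{1/2}h$. By the Cauchy–Schwarz inequality, the double integral is at most $t\int g_i^2$. As $Y$ is independent of the gaps, we get $\tau J(\tau)\le\tau\,\mathbb E(Y^2)J_0\le\tau\lambda^2J_0$.

Conversely, suppose that $J(\tau)$ stays bounded along a sequence $\tau\to0$. With $\Lambda(u)=\int_0^u\sqrt K$, we have $J(\tau)=\|(\Lambda\circ H_\tau)'\|_{L^2}^2$. The functions $\Lambda\circ H_\tau$ converge boundedly and almost everywhere to $\Lambda\circ H$. By weak compactness, $\Lambda\circ H$ has a distributional derivative in $L^2$. Being right-continuous, it is locally absolutely continuous. The inverse of $\Lambda$ is continuous, and locally Lipschitz away from the endpoints. Hence $H$ is continuous, and locally absolutely continuous on $\{0<H<1\}$. So $Z$ has a density, and $J_0=\|(\Lambda\circ H)'\|_{L^2}^2<\infty$.

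For (ii), the two functions $z\mapsto e^zp_\tau(\pm e^z)$ are Gaussian convolutions of $z\mapsto e^zp(\pm e^z)$, and so have no larger $L^2$ norms. Therefore $J(\tau)\le(\max_{[0,1]}K)\int|y|p(y)^2dy$, and Theorem 1 applies again. □

The criterion involves no moment of the noise. It measures how often two noise values nearly coincide at a place where the weights change. Under a small step-size, the objective can decide only these comparisons.

## 4 Where the Models Differ: Even and Odd Orders

We have $T_n'=T_{n-1}$ and $T_n(x)=T_{n-1}(x)+x^n/n!$. For even $n\ge2$, the value of $T_n$ at a minimizer $x$ is thus $x^n/n!>0$. It follows that $T_n$ is an increasing bijection of $\mathbb R$ for odd $n$. For even $n$, it has a single critical point $-a_n<0$, the real zero of $T_{n-1}$. For example, $a_2=1$.

An even-order model therefore folds the normal distribution at a strictly positive value. The fold creates a singularity of type $z^{-1/2}$ in the density, which just fails to be square integrable. For even $n$, define $c>0$ and $A\ge0$ by
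$$c^2=\frac{a_n\,e^{-a_n^2/\varepsilon^2}}{\pi n\varepsilon^2},\qquad A=\lambda(\lambda-1)(w_1-w_2)\,c^2. \tag{9}$$

**Theorem 3.** *Consider the model (1) of order $n$.*

*(i) Let $n$ be even and $w_1>w_2$. For every $d\ge1$ and every $\sigma_\varepsilon>0$, the window contains all sufficiently small step-sizes, and*
$$G(\sigma)\sim-2A\,\sigma^2\ln(1/\sigma)\qquad(\sigma\to0).$$
*For a fixed noise level $\varepsilon$, there is a constant $\Gamma\in(0,\infty)$ such that*
$$\rho_d\sim\Gamma\exp\left(-\frac{\|w\|^2}{2A}\,d\right)\qquad(d\to\infty).$$

*(ii) Let $n$ be even and $w_1=w_2$. For fixed $\varepsilon$, the window is empty in all sufficiently large dimensions.*

*(iii) Let $n$ be odd or infinite. There is $C_n=C_n(\lambda,w)$ such that $G(\sigma)>0$ for all $\sigma>0$ whenever $d\ge C_n$ and $\sigma_\varepsilon\ge C_n$.*

*Proof.* Let $\varphi_\varepsilon$ be the density of $\varepsilon\xi$, and let $n$ be even. In this part of the proof, constants may also depend on $n$ and $\varepsilon$. Multiplying $\eta$ by a positive constant changes neither $G$ nor $J$, so we take $Z=\ln(\eta/T_n(-a_n))\ge0$.

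We have $T_n(-a_n)=a_n^n/n!$ and $T_n''(-a_n)=a_n^{n-1}/(n-1)!$, so $(\ln T_n)''(-a_n)=n/a_n$. A value $z>0$ of $Z$ has two preimages $\varepsilon\xi=-a_n\pm\sqrt{2a_nz/n}+O(z)$, which are smooth functions of $\sqrt z$ near zero. The change of variables formula gives
$$h(z)=cz^{-1/2}+O(1)\quad(z\downarrow0),\qquad h(z)\le Cz^{-1/2}\quad(z>0). \tag{10}$$
The second bound also uses the Gaussian decay of $\varphi_\varepsilon$. In particular, $Q(\sigma)=O(\sqrt\sigma)$.

We claim that, for some real constant $A'$,
$$J(\tau)=A\ln(1/\tau)+A'+o(1)\qquad(\tau\to0). \tag{11}$$
To see this, write
$$J(\tau)=K(0)\int h_\tau^2+\int\left(K(H_\tau)-K(0)\right)h_\tau^2 .$$
By (10), we have $h_\tau(z)\le C(|z|+\tau)^{-1/2}$ and $H_\tau(z)\le C(|z|+\tau)^{1/2}$. So $(K(H_\tau)-K(0))h_\tau$ is uniformly bounded, and it converges almost everywhere. Since $h_\tau\to h$ in $L^1$, the second integral has a finite limit.

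For the first integral, write $h=k+g$ with $k(z)=cz^{-1/2}1_{(0,1)}(z)$ and $g\in L^1\cap L^\infty$. Let a subscript $\tau$ again denote Gaussian convolution. The same argument shows that $\int h_\tau^2-\int k_\tau^2=\int g_\tau(2k_\tau+g_\tau)$ has a finite limit. Finally, $\int k_\tau^2=\mathbb E\,\alpha(\sqrt2\,\tau|N|)$, where
$$\alpha(t)=\int k(z)k(z+t)\,dz=2c^2\ln\frac{1+\sqrt{1-t}}{\sqrt t}\quad(0<t<1)$$
and $\alpha(t)=0$ for $t\ge1$. The function $\alpha(t)+c^2\ln t$ converges as $t\to0$ and is $O(1+\ln^+t)$. By dominated convergence, $\int k_\tau^2-c^2\ln(1/\tau)$ has a finite limit. This proves (11).

The first assertion of (i) follows from (2) and (11). For the second, let $d$ be large. By Theorem 1, a step-size with $G(\sigma)<0$ satisfies $\sigma<d^{-3/4}$ and $2J(2\sigma)\ge d\|w\|^2/2-O(\sqrt d)$. By (11), it lies in the range $\sigma\le\exp(-d\|w\|^2/(8A))$. Uniformly on this range, the error in (2) tends to zero as $d\to\infty$, so
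$$-G(\sigma)=\sigma^2\left(2A\ln\frac{\bar\sigma_d}\sigma+o(1)\right),\qquad \bar\sigma_d=\frac12\exp\left(\frac{A'}A-\frac{(d-2)\|w\|^2}{4A}\right).$$
The function $2A\sigma^2\ln(\bar\sigma_d/\sigma)$ attains its maximum $A\bar\sigma_d^2/e$ at $\bar\sigma_d/\sqrt e$, which lies in the range. The term $o(1)$ amounts to multiplying $\bar\sigma_d$ by $1+o(1)$. Hence $\rho_d\sim A\bar\sigma_d^2/e$, which completes (i).

If $w_1=w_2$, then $K(0)=0$, and $K(H)h$ is bounded by (10). Thus $J_0<\infty$, and (ii) follows from Theorem 2.

For odd or infinite $n$, we have $T_n'>0$ and $|T_n(x)|/T_n'(x)\le C(1+|x|)$, with $C$ depending only on $n$. Therefore
$$\int|y|p(y)^2dy=\int\frac{|T_n(x)|}{T_n'(x)}\varphi_\varepsilon(x)^2dx\le C\left(1+\frac1\varepsilon\right)=C\left(1+\frac d{\sigma_\varepsilon}\right).$$
Theorem 2(ii) now gives (iii). □

For the two models of [8], part (iii) shows that the window does close at a finite noise strength in every sufficiently large dimension. Part (i) shows that this could not have been deduced from the limit (8), which the even orders share.

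For an example, take the normalized logarithmic weights with $\mu=5$ and $\lambda=10$, and let $n=2$ and $\varepsilon=1$. The exponent $\|w\|^2/(2A)$ is then about $0.16$. With equal weights on the five parents, the window instead disappears in high dimension.

## 5 Convergence with Increasing Population Size

With a fixed population, the rate in Theorem 3(i) is exponentially small. A larger population changes this. For even $n$, the smallest values of $\ln\eta$ among $\lambda$ offspring differ by about $\lambda^{-2}$. A step-size of order $1/d$ should therefore become visible to selection when $\lambda$ is of order $\sqrt d$.

We compare the three types of model for the $(1,\lambda)$-ES. The divergence results rest on the following lemma. Let $v(r)$ be the probability that a given offspring is selected, conditionally on its norm being $r$.

**Lemma 2.** *Let $\mu=1$ and $d\ge3$. If $r^{(d-3)/2}v(r)$ is nondecreasing on $(0,2]$, then $G(\sigma)>0$.*

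*Proof.* With $R=\|e_1+\sigma U^1\|$, we have $G(\sigma)=\lambda\,\mathbb E[v(R)\ln R]$. In polar coordinates, the density of $R$ is proportional to
$$r^{d-1}\int_{-1}^1e^{-(r^2-2rt+1)/(2\sigma^2)}(1-t^2)^{(d-3)/2}dt=r^{(d-1)/2}e^{-(r-1)^2/(2\sigma^2)}I(r).$$
Here the substitution $t=1-u/r$ gives
$$I(r)=\int_0^{2r}e^{-u/\sigma^2}\left(u(2-u/r)\right)^{(d-3)/2}du,$$
which increases with $r$. So $\psi(r)=r^{(d-3)/2}v(r)I(r)$ is nondecreasing on $(0,2]$. Since $r\ln r>r-1$ for $r\ne1$, a positive multiple of $G(\sigma)$ equals
$$\int_0^\infty r\ln r\;\psi(r)e^{-(r-1)^2/(2\sigma^2)}dr>\int_0^1t\left(\psi(1+t)-\psi(1-t)\right)e^{-t^2/(2\sigma^2)}dt\ge0.\qquad□$$

**Theorem 4.** *Consider the $(1,\lambda)$-ES under the model (1), with a fixed noise level $\varepsilon>0$.*

*(i) Let $n$ be even and $\lambda/\sqrt d\to\gamma\in(0,\infty)$. Put $m(z)=\mathbb E\sqrt{(z-N)^+}$ and $\kappa=2c\gamma\sqrt{2\sigma}$, with $c$ as in (9). For every $\sigma>0$,*
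$$\lim_{d\to\infty}d\,G\!\left(\frac\sigma d\right)=\sigma^2\left(\frac12-8c^2\gamma^2\int_{\mathbb R}m'(z)^2e^{-\kappa m(z)}dz\right). \tag{12}$$
*For every $\gamma$ and $\varepsilon$, this limit is negative when $\sigma$ is small enough.*

*(ii) Let $n=\infty$. The least $\lambda$ for which the window is nonempty satisfies $\ln\lambda\sim\varepsilon^2d^2/32$ as $d\to\infty$.*

*(iii) Let $n$ be odd. Then $\beta=\sup_{y>0}yp(y)/F(y)$ is finite. If $d\ge4\beta+3$, then $G(\sigma)>0$ for all $\lambda\ge2$ and all $\sigma>0$.*

*Proof.* (i) Normalize $Z_j\ge0$ as in the proof of Theorem 3, and let $\theta_j=\ln\|e_1+(\sigma/d)U^j\|^2$. The function
$$L_d(t)=d\;\mathbb E\min_j(Z_j+t\theta_j),\qquad t>0,$$
is concave, and $d\,\mathbb E\theta_{s(1)}=2d\,G(\sigma/d)$ is a supergradient at $t=1$. We compute the limit of $L_d$.

Apply (6) to a single offspring, treating the exceptional event as before. It shows that $d\theta_j-2\sigma N^j-\sigma^2$ is $O(d^{-1/2})$ in $L^2$, independently of $\lambda$. The largest absolute error over the $\lambda$ offspring thus has expectation $O(\sqrt{\lambda/d})\to0$. With $\tau=2t\sigma/d$ and $W_d=\min_j(Z_j/\tau+N^j)$, we get
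$$L_d(t)=t\sigma^2+2t\sigma\,\mathbb EW_d+o(1).$$
By (10) and dominated convergence, $\lambda\,\mathbb EH(\tau(z-N))\to\kappa\sqrt t\,m(z)$. Hence $\mathbb P(W_d>z)\to\exp(-\kappa\sqrt t\,m(z))$.

The variables $W_d$ are uniformly integrable. For the lower tail, $\mathbb P(W_d\le z)\le Cm(z)$, which is integrable at $-\infty$. For the upper tail, $W_d$ is at most $\min_jZ_j/\tau$ plus a standard normal variable. Since $H(z)\ge c'\sqrt z$ on $[0,1]$ for some $c'>0$,
$$\mathbb E(\min_jZ_j)^2\le\int_0^12ze^{-c'\lambda\sqrt z}dz+(1-H(1))^{\lambda-1}\,\mathbb EZ^2=O(\lambda^{-4})=O(\tau^2).$$
It follows that
$$L_d(t)\to t\sigma^2+2t\sigma M(\kappa\sqrt t),\qquad M(x)=\int_{\mathbb R}\left(e^{-xm(z)}-1_{z<0}\right)dz .$$
The limit is differentiable, and a supergradient lies between the left and right difference quotients. Therefore
$$d\,G(\sigma/d)\to\frac{\sigma^2}2+\sigma\left(M(\kappa)+\frac\kappa2M'(\kappa)\right).$$
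The heat equation for $u^{1/4}m(z/\sqrt u)=\mathbb E\sqrt{(z-\sqrt uN)^+}$ gives $m''+zm'-m/2=0$. Integrating by parts twice,
$$M(\kappa)+\frac\kappa2M'(\kappa)=\kappa\int\left(zm'-\frac m2\right)e^{-\kappa m}=-\kappa\int m''e^{-\kappa m}=-\kappa^2\int(m')^2e^{-\kappa m}.$$
This proves (12). As $m'(z)\sim1/(2\sqrt z)$ for $z\to\infty$, the last integral tends to infinity when $\kappa\to0$.

(ii) For log-normal noise, Lemma 1 and Gaussian conditioning give $J(\tau)=\mathbb E(\max_jN^j)/\sqrt{\varepsilon^2+\tau^2}$. For fixed $d$ and $\lambda$, (2) then yields
$$\lim_{\sigma\to0}\frac{G(\sigma)}{\sigma^2}=\frac{d-2}2-\frac2\varepsilon\,\mathbb E\max_jN^j .$$
Since $\mathbb E\max_jN^j\sim\sqrt{2\ln\lambda}$, a population with $\ln\lambda=(1+o(1))\varepsilon^2d^2/32$ suffices.

For the converse, we show that $G>0$ everywhere if
$$t:=\sqrt{2\ln(2\lambda)}\le\frac{\varepsilon(d-3)}4-\frac2\varepsilon. \tag{13}$$
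Let $Y$ be the smallest noisy value of the other $\lambda-1$ offspring. Then $v(r)$ is the probability of the event $\mathcal A_r=\{\varepsilon\xi<\ln Y-2\ln r\}$. Differentiation gives $-rv'(r)=(2/\varepsilon)\,\mathbb E[-\xi1_{\mathcal A_r}]\ge0$.

Put $g(r)=\sqrt{2\ln(1/v(r))}$. By Jensen's inequality, $\exp(u\,\mathbb E[-\xi\mid\mathcal A_r])\le e^{u^2/2}/v(r)$ for every $u>0$. Taking $u=g(r)$ gives $\mathbb E[-\xi\mid\mathcal A_r]\le g(r)$. Consequently,
$$-\frac{rv'(r)}{v(r)}\le\frac2\varepsilon g(r),\qquad0\le rg'(r)\le\frac2\varepsilon. \tag{14}$$
Next we bound $g(1)$. We have $v=e^{-g^2/2}\le e^{t^2/2-tg}$, and $g(r)\ge g(1)-(2/\varepsilon)\ln^-r$ by (14). Thus
$$\frac1\lambda=\mathbb Ev(R)\le e^{t^2/2-tg(1)}\left(1+\mathbb ER^{-2t/\varepsilon}\right)\le2e^{t^2/2-tg(1)}.$$
The last step holds because $2t/\varepsilon\le d-2$, so that $\|x\|^{-2t/\varepsilon}$ is superharmonic. We conclude that $g(1)\le t$, and hence $g\le t+2/\varepsilon$ on $(0,2]$. By (13) and (14), $-rv'/v\le(d-3)/2$ on this interval, and Lemma 2 applies.

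(iii) For odd $n$, the function $|y|p(y)$ is bounded and $F(0)>0$, so $\beta<\infty$. The inequality $yp(y)\le\beta F(y)$ then holds for all real $y$, trivially so for $y\le0$. With $Y$ as above, $v(r)=\mathbb EF(Y/r^2)$, and therefore
$$-rv'(r)=2\,\mathbb E\left[(Y/r^2)\,p(Y/r^2)\right]\le2\beta v(r).$$
Lemma 2 applies when $2\beta\le(d-3)/2$, whatever $\lambda$ and $\sigma$. □

## 6 Conclusion

The Taylor approximations of log-normal noise share the limit (8), but they do not share their convergence behavior. Even orders have a density singularity at their smallest value. An ES that weights its best offspring strictly above the second can exploit it at every noise strength and in every dimension. Odd orders and the log-normal model have no such singularity. Adding a second-order term thus makes the first-order model positive, but also gives it a tolerance to noise that the log-normal model lacks. Theorem 2 identifies all positive noise distributions with this tolerance.

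Our results concern the scale-invariant step-size, and we have not made the constant in Theorem 3(iii) explicit. Two questions remain. The first is whether a practical step-size rule can find the window of an even-order model, which is exponentially narrow for a fixed population. The second is how far below $\sqrt d$ the population in Theorem 4(i) can be reduced when the weights may depend on the dimension.
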